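# The Polynomial-Time Minimax Rate of Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory values a pre-trained model by the information it carries. We determine its value to a learner that must run in polynomial time. Following Chai, Fan, Gao and Yin (2026), we model the target regression function as an unknown $\alpha$-smooth link applied to the source function, which here is a sparse sum of low-order interactions. If pre-training locates this backbone to accuracy $\delta$, the optimal polynomial-time risk is the statistical minimax risk plus $\delta^{2\alpha}$, up to logarithms. This holds when the backbone is at least as complex as the derivatives of the link and the number of active variables is a large enough constant. The upper bound is attained by linear least squares on features built from the pre-trained model, under an arbitrary target design. The lower bound applies to every polynomial-time estimator and assumes local pseudorandom generators. Consequently, about $n^{1/\alpha}$ source observations are necessary and sufficient to make the minimax rate for $n$ target observations computable, although they do not change that rate.

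## 1 Introduction

Pre-training serves two purposes. It supplies information that the target sample lacks, and it spares the learner a hard optimization problem. Nonparametric theory has measured the first benefit. In the source-model-augmented residual tuning (SMART) framework of Chai, Fan, Gao and Yin (2026), the target regression function is a simple function of the source function and a few covariates. They derive the minimax rate and find an acceleration when the source sample is much larger than the target sample and the source function is the more complex part. Their estimator is a global minimizer of a nonconvex objective. They also point to computational savings from fine-tuning, without quantifying them.

This paper measures the second benefit. A source sample that is statistically negligible can decide whether the minimax rate is computable. Freezing the source model, which is optimal when the source is abundant and exactly shared, can otherwise lose a polynomial factor.

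### 1.1 Problem Formulation

We observe $n_P$ source pairs and $n_Q$ target pairs, all independent, with covariates in $[0,1]^p$ and standard Gaussian noise:
$$
y^P=g(x^P)+\xi^P,\qquad y^Q=F(x^Q)+\xi^Q,\qquad F(x)=h\big(x_J,\tilde g(x)\big),\quad \|\tilde g-g\|_\infty\le\omega. \tag{1}
$$
We call $\tilde g$ the *backbone*, $h$ the *link* and $\omega$ the *drift*. The case $\omega=0$ is the SMART model without latent factors. Positive drift describes a pre-trained model that remains imperfect for the target however large $n_P$ is.

The functions $g$ and $\tilde g$ are sums of $\beta$-smooth functions of $t$ variables, drawn from $d$ unknown active variables. The link is $\alpha$-smooth and $|J|=q$. Put
$$
\gamma^P=\frac\beta t,\qquad \gamma=\frac{\alpha}{q+1},\qquad \psi_\gamma(n)=n^{-\frac{2\gamma}{2\gamma+1}},\qquad \delta=\omega+\psi_{\gamma^P}(n_P)^{1/2}.
$$
Thus $\delta$ is the accuracy to which the source determines the backbone. We ask for the smallest target risk attainable in polynomial time.

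### 1.2 Preview of Main Results

Up to logarithms, the minimax risk over all estimators is
$$
\mathcal R_{\rm stat}=\big\{\delta^2\wedge\psi_{\gamma^P}(n_Q)\big\}+\psi_\gamma(n_Q).
$$
At $\omega=0$ this is the rate $\psi_{\gamma^P}(n_P+n_Q)+\psi_\gamma(n_Q)$ of Chai et al. Under the conditions of Theorem 6, the minimax risk over polynomial-time estimators is
$$
\mathcal R_{\rm poly}=\mathcal R_{\rm stat}+\delta^{2\alpha}. \tag{2}
$$
At $\omega=0$, the pooled sample size is therefore capped at $n_P^\alpha$:
$$
\mathcal R_{\rm poly}\asymp\psi_{\gamma^P}\big((n_P+n_Q)\wedge n_P^{\alpha}\big)+\psi_\gamma(n_Q). \tag{3}
$$
For $\gamma^P<\gamma$, formula (2) gives a learning curve with four phases.

| Range of $n_Q$ | Risk | Phase |
|---|---|---|
| up to $\delta^{-(2+1/\gamma)}$ | $\psi_\gamma(n_Q)$ | the link is learned |
| up to $\delta^{-(2+1/\gamma^P)}$ | $\delta^2$ | statistical plateau |
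| up to $\delta^{-\alpha(2+1/\gamma^P)}$ | $\psi_{\gamma^P}(n_Q)$ | the backbone is refined |
| beyond | $\delta^{2\alpha}$ | computational plateau |

A frozen backbone stops at the first plateau. The second plateau outlasts any prescribed power of $1/\delta$ once $d$ is a large enough constant.

For example, take pairwise interactions with $\beta=t=\alpha=2$, $q=0$ and $\omega=0$. A source sample of size $\sqrt{n_Q}$ makes the minimax rate $n_Q^{-2/3}$ computable, and no smaller power of $n_Q$ does. With that source sample, freezing gives only $n_Q^{-1/3}$.

### 1.3 Related Works

**Statistical theory of fine-tuning.** The closest work is Chai et al. (2026), which builds on Fan and Gu (2024). Other nonparametric transfer models are studied by Cai and Pu (2024), Li and Zhang (2026) and Ren et al. (2026). Fukuchi, Hataya and Matsui (2026) show that larger pre-trained models can reduce target sample complexity in compositional classes. These are statistical results. We know of no earlier matching upper and lower bounds that exhibit a computational gap in nonparametric transfer learning.

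**Compositional regression.** Dimension-free rates for unknown links and hierarchical compositions are due to Horowitz and Mammen (2007), Schmidt-Hieber (2020) and Kohler and Langer (2021), among others. They rely on nonconvex minimization. Stone (1994) gives the rates for interaction models.

**Fine-tuning from a warm start.** Jones-McCormick, Jagannath and Sen (2025) prove that pre-training speeds up online gradient descent in single-index models, and Sun and Raskutti (2026) study early stopping from a pre-trained initialization. Expanding a model around an initial fit is an established idea; see Horowitz and Mammen (2004), Mu, Liang and Li (2020) and Bai and Lee (2020). We expand an *unknown* link. We control the resulting products of unknown functions by hyperbolic cross approximation (Dũng, Temlyakov and Ullrich, 2018).

**Computational lower bounds.** We follow Daniely and Vardi (2021) in deriving hardness of learning from the generator of Goldreich (2000). The additional difficulty is that the source sample observes the secret directly. We handle this by moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Our reduction for uniform designs is related to the rejection kernels of Brennan, Bresler and Huleihel (2018) and the signed kernels of Lou, Bresler and Pananjady (2024).

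### 1.4 Notation and preliminaries

For $b>0$, the Hölder norm $\|f\|_b$ is the maximum of the sup norms of all derivatives of order less than $b$ and the Hölder constants, with exponent $b-\lceil b\rceil+1$, of the derivatives of order $\lceil b\rceil-1$. Clipping means truncation to $[-1,1]$. The constants $c$ and $C$, and those hidden in $\lesssim$, depend only on parameters declared fixed. We write $\ell=\lceil\alpha\rceil-1$.

## 2 Model

### 2.1 Source and target classes

Fix $\alpha,\beta\ge1$, integers $d\ge t\ge1$ and $q\ge0$, and $c_0\in(0,1)$.

**Assumption 1 (Transfer model).** Model (1) holds, with noise independent of the covariates, and:

1. For an unknown $I\subset[p]$ with $|I|=d$, both $g$ and $\tilde g$ have the form $\sum_{S\subset I,|S|=t}g_S(x_S)$ with $\sum_S\|g_S\|_\beta\le1$.
2. The set $J$ is unknown, $|J|=q$, and $\|h\|_\alpha\le1$ on $[0,1]^q\times[-1,1]$.
3. The density of $x_I^P$ takes values in $[c_0,1/c_0]$. The law $\mu_Q$ of $x^Q$ is arbitrary.

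The *worst-case risk* $\mathcal E(\hat F)$ is the supremum of $\mathbb E\|\hat F-F\|^2_{L_2(\mu_Q)}$ over these instances.

We let $n\to\infty$ with
$$
n_Q=n,\qquad n_P=\lceil n^{\kappa_1}\rceil,\qquad \omega=n^{-\kappa_2}.
$$
Here $\kappa_1,\kappa_2>0$ are fixed rationals, and $\kappa_2=\infty$ is allowed. The dimension $p\ge d+q$ is a fixed polynomial in $n$, possibly constant. Then $\delta\asymp n^{-\kappa}$ with $\kappa=\min\{\kappa_1\beta/(2\beta+t),\kappa_2\}$.

**Condition 1 (Complex backbone).** $\gamma^P\le(\alpha-\ell)/(q+1)$.

This says that every derivative of the link up to order $\ell$ is no more complex than the backbone. For integer $\alpha$ it reads $\gamma^P\le1/(q+1)$. We use it only to match the upper and lower bounds.

### 2.2 Hierarchical compositions

Our fine-tuning step applies at any fixed depth. A *composition* is a fixed-length list of functions $z_1,\dots,z_L:[0,1]^p\to[-1,1]$, each of one of two kinds.

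- A *base node* is a sum of boundedly many functions $g_S(x_S)$ with $|S|=t_v$ and $\|g_S\|_{\beta_v}\le C$.
- An *upper node* is $z_v=h_v(w_v)$. The vector $w_v$ consists of $t_v$ coordinates or earlier nodes, and $\|h_v\|_{\beta_v}\le C$ on the corresponding box.

The output $F=z_L$ is an upper node. Let $\alpha\ge1$ be the least smoothness of an upper node, and put
$$
\gamma_0=\frac{\beta_L}{t_L},\qquad 
\gamma_j=\min_{v\ \rm base}\frac{\beta_v}{t_v}\ \wedge\ \min_{v\ \rm upper}\frac{\beta_v-j}{t_v}\quad(1\le j\le\ell).
$$
Model (1) has $z_1=\tilde g$ and $z_2=F$. There $\gamma_0=\gamma$ and $\gamma_j=\gamma^P\wedge\frac{\alpha-j}{q+1}$.

### 2.3 Efficient estimators

An estimator is *efficient* if a randomized algorithm computes $\hat F(x)$ in time polynomial in $n$, reading the samples and $x$ to $O(\log n)$ binary digits. It may know all the fixed parameters and may output any function.

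Two sequences of distributions, indexed by $N$, are *indistinguishable* if no randomized polynomial-time test has advantage above $1/3$ for all large $N$.

**Assumption 2 (Local pseudorandom generators; Daniely and Vardi, 2021).** For every $A>1$ there are $k$ and $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform $\theta\in\{0,1\}^N$ and $N^A$ independent uniform ordered $k$-tuples $S$ of distinct indices. The pairs $(S,\mathsf P(\theta_S))$ are indistinguishable from the same tuples paired with independent uniform bits.

The next assumption is used only in Theorem 5. For background see Alekhnovich (2003), Dao et al. (2023) and Bangachev et al. (2024).

**Assumption 3 (Sparse noisy linear equations).** For every prime $R$ and every $A>1$ there is $k_0\ge A$ with the following property. Draw a uniform $\theta\in\mathbb F_R^N$ and $N^A$ independent pairs $(w,\langle w,\theta\rangle+e)$. Here $w$ is uniform among vectors with $k_0$ nonzero entries, and $e$ is zero with probability $1/2$ and uniform otherwise. These pairs are indistinguishable from pairs with independent uniform labels.

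## 3 Methodology

### 3.1 Pre-training

Fix a candidate set $I$ and work on $[0,1]^I$. Let $m\asymp n_P^{1/(2\beta+t)}$ be a power of two. Let $U$ be the space of univariate piecewise polynomials of degree less than $\beta$ on $m$ equal intervals. Let $V_S$ be its tensor power in the coordinates $S$, and put $V=\sum_{|S|\le t}V_S$.

Write $\Pi_j$ for Lebesgue projection onto $U$ in coordinate $j$, and $E_j$ for integration over that coordinate. The Lebesgue projection onto $V$ is
$$
\Pi=\sum_{|S|\le t}\ \prod_{j\in S}(\Pi_j-E_j)\prod_{j\notin S}E_j. \tag{4}
$$
Denote its kernel by $\mathcal K$. Split the source sample into $\lceil\log^2n_P\rceil$ batches of equal size $n'$, discarding any remainder. Starting from $s_0=0$, iterate
$$
s_{k+1}=s_k+\frac{c_0}{n'}\sum_{i\in\text{batch }k}\big(y_i^P-s_k(x_i^P)\big)\,\mathcal K(\cdot,x_i^P). \tag{5}
$$
The pre-trained model $\hat s_I$ is the clipped last iterate.

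### 3.2 Lifted fine-tuning

If $|\hat s-\tilde g|\le\delta$, Taylor's theorem gives
$$
F=\sum_{j=0}^{\ell}\frac{\partial_s^jh(x_J,\hat s)}{j!}\,(\tilde g-\hat s)^j+O(\delta^\alpha).
$$
Freezing keeps the term $j=0$. In the other terms, every unknown function has a known argument, so only products of unknown functions remain. We fit these products linearly.

A *dictionary* is a sequence $D=(D_i)_{i\ge0}$ of finite sets of functions. Define
$$
(D\oplus D')_i=D_i\cup D_i',\qquad (D\otimes D')_i=\bigcup_{a=0}^i\{ff':f\in D_a,\ f'\in D'_{i-a}\}.
$$
Let $[f]$ contain only $f$, at level zero. For a known map $w$ into a box, level $i$ of $D(w,b)$ consists of the functions $w^\nu\,\mathbb 1\{w\in\mathsf C\}$, where $|\nu|<b$ and $\mathsf C$ ranges over the dyadic partition of the box with side $2^{-\lceil i/b\rceil}$.

Suppose we know the graph of a composition and have pre-trained functions $\hat z_u$, for $u<L$, with values in $[-1,1]$. Let $\hat w_v$ be $w_v$ with each $z_u$ replaced by $\hat z_u$. For an order $j\in\{0,\dots,\ell\}$, set $D[v]=\bigoplus_S D(x_S,\beta_v)$ at base nodes. At upper nodes set
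$$
D[v]=D(\hat w_v,\beta_v-j)\otimes\Big([1]\oplus\bigoplus_u\big(D[u]\oplus[\hat z_u]\big)\Big)^{\otimes j}, \tag{6}
$$
where $u$ ranges over the nodes in $w_v$. For $j=0$ the second factor is omitted.

Given $n$ target observations, choose $i_*$ with $2^{i_*}\asymp n^{\gamma_j/(2\gamma_j+1)}$. The *lifted estimator* $\hat F_j$ is the clipped least squares fit over the span of $\bigcup_{i\le i_*}D[L]_i$.

### 3.3 The final estimator

For model (1), compute $\hat F_j$ on half of the target sample for every $(I,J,j)$, taking $\hat z_1=\hat s_I$. Let $\hat F_{\rm FT}$ be the candidate with the smallest squared error on the other half. The procedure does not use $\omega$. It runs in time $p^{d+q}\,\mathrm{poly}(n_P,n_Q)$.

We analyze it in exact arithmetic. Truncating the data to $C\log n$ digits adds an arbitrarily small polynomial error to each step of (5) and to the Lipschitz regression functions. The proofs absorb these errors, and least squares on the truncated data is exact rational arithmetic.

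## 4 Theory for pre-training

The expansion above involves powers of the pre-training error, so an $L_2$ bound is insufficient. The next result gives a uniform bound without smoothness or independence assumptions on the source design.

**Theorem 1 (Uniform pre-training error).** Under Assumption 1, for the true set $I$ and every fixed $r\ge1$,
$$
\big(\mathbb E\|\hat s_I-g\|_\infty^r\big)^{1/r}\lesssim\psi_{\gamma^P}(n_P)^{1/2}\log^2n_P.
$$

## 5 Theory for fine-tuning

### 5.1 Oracle-type upper bound

**Theorem 2 (Fine-tuning a composition).** Let $F$ be a composition with known graph. Let the $\hat z_u$ be arbitrary fixed measurable functions with values in $[-1,1]$, and put $\Delta=\max_{u<L}|\hat z_u-z_u|$. For every design $\mu_Q$ and every $0\le j\le\ell$,
$$
\mathbb E\|\hat F_j-F\|^2_{L_2(\mu_Q)}\lesssim\int\Delta^{2((j+1)\wedge\alpha)}\,d\mu_Q+\psi_{\gamma_j}(n)\log^Cn.
$$

The pre-trained functions may be black boxes. One linear regression raises their error to the power $\alpha$, at a statistical cost whose exponent does not grow with the depth or the number of active variables.

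### 5.2 Upper bound for the transfer model

**Theorem 3.** Under Assumption 1, the efficient estimator $\hat F_{\rm FT}$ satisfies
$$
\mathcal E(\hat F_{\rm FT})\lesssim\log^Cn\cdot\min_{0\le j\le\ell}\big\{\delta^{2((j+1)\wedge\alpha)}+\psi_{\gamma_j}(n_Q)\big\}. \tag{7}
$$

### 5.3 Lower bounds

Call an estimator *frozen* if it has the form $\hat h(x_{\hat J},\hat s(x))$, where $|\hat J|=q$, $\|\hat h\|_\alpha\le C$, and $\hat s$ takes values in $[-1,1]$ and depends only on the source sample.

**Proposition 1 (Statistical benchmarks).** Over all estimators,
$$
\mathcal R_{\rm stat}\lesssim\inf_{\hat F}\mathcal E(\hat F)\lesssim\mathcal R_{\rm stat}\log^Cn.
$$
If $\gamma^P<\gamma$, every frozen estimator has $\mathcal E(\hat F)\gtrsim\delta^2$.

**Theorem 4 (Computational lower bound).** Under Assumption 2 there is $d_0=d_0(\beta,t,\kappa)$ with the following property. For each $d\ge d_0$ there are $c,C>0$ such that no efficient estimator satisfies
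$$
\mathcal E(\hat F)\le c\,\delta^{2\alpha}(\log n)^{-C}\quad\text{for all large }n.
$$
This holds even if $h$, $I$ and $J$ are known, the source design is uniform, and the target design is a known product measure with bounded density.

The hard instances thus satisfy the density ratio assumption of Chai et al. Their target density vanishes on part of the cube. The next theorem shows that the same exponent arises without any covariate shift.

**Theorem 5 (Uniform designs).** Under Assumption 3, for every $\eta>0$ there is $d_0$ such that, for $d\ge d_0$, no efficient estimator has worst-case risk $O(\delta^{2\alpha+\eta})$. This holds even if $h$, $I$ and $J$ are known and both designs are uniform on $[0,1]^p$.

### 5.4 The optimal polynomial-time rate

**Theorem 6 (Main result).** Suppose that Assumptions 1 and 2 hold, that $d\ge d_0(\beta,t,\kappa)$, and that either $\alpha=1$ or Condition 1 holds. Then the optimal worst-case risk of efficient estimators is $\mathcal R_{\rm stat}+\delta^{2\alpha}$, up to logarithmic factors, and $\hat F_{\rm FT}$ attains it.

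*Proof.* The lower bound follows from Proposition 1 and Theorem 4. If $\alpha=1$, take $j=0$ in (7). Otherwise Condition 1 gives $\gamma_\ell=\gamma^P$, and the choices $j=0$ and $j=\ell$ give
$$
\min\{\delta^2+\psi_\gamma(n_Q),\ \delta^{2\alpha}+\psi_{\gamma^P}(n_Q)\}\le\mathcal R_{\rm stat}+\delta^{2\alpha}.\qquad\square
$$

**Corollary 1 (How much pre-training is needed).** In the setting of Theorem 6, let Condition 1 hold, $\omega=0$ and $\kappa_1\le1$. The minimax rate is then $\psi_{\gamma^P}(n_Q)$, whatever the source sample size. An efficient estimator attains it up to logarithms if and only if $n_P\gtrsim n_Q^{1/\alpha}$.

This follows from $\delta^{2\alpha}=\psi_{\gamma^P}(n_P^\alpha)$ and $\gamma\ge\gamma^P$. Below this threshold, no polynomial-time procedure has the guarantee that Chai et al. (2026, Theorem 3) prove for their global minimizer.

**Remark (Scope).** Some lower bound on $d$ is necessary, because ordinary regression on all the active variables passes below $\delta^{2\alpha}$ once $n_Q\ge\delta^{-C(d+q)}$. The proof gives $d_0=tk$, where $k$ is the locality in Assumption 2 for $A=\lceil\beta/(t\kappa)\rceil+1$. Applebaum and Lovett (2016) propose candidates with $k=O(A)$. If these are secure, the computational plateau lasts until $n_Q=\delta^{-\Theta(d)}$.

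Without Condition 1, our bounds still match when $\mathcal R_{\rm stat}\gtrsim\delta^2$ and when $\psi_{\gamma_\ell}(n_Q)\le\delta^{2\alpha}$. The height of the plateau is therefore sharp for all smoothness parameters. We have not determined the rate between these two ranges, and our upper bounds do not treat latent factors.

# Appendix

Appendix A treats pre-training, Appendix B the fine-tuning upper bounds, and Appendix C the computational lower bounds. Appendix D proves Proposition 1.

## A Proof of Theorem 1

Let $\mu$ be the density of $x_I^P$. Formula (4) gives $|\mathcal K|\le Cm^t$ and $\int|\mathcal K(x,x')|\,dx'\le C$. Hence $\Pi$ is bounded in sup norm, and piecewise Taylor approximation gives $\|g-\Pi g\|_\infty\le Cm^{-\beta}$. For $e\in V$ define $Te=\Pi((1-c_0\mu)e)$. Note that $0\le1-c_0\mu\le\rho:=1-c_0^2$.

**Lemma 1.** There is a norm $\|\cdot\|_*$ on $V$, equivalent to the sup norm uniformly in $m$, such that $\|Te\|_*\le\rho'\|e\|_*$ for a constant $\rho'<1$.

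*Proof.* A *slab* $\Omega$ with coordinate set $W$ restricts each coordinate in $W$ to one of the $m$ intervals. Put $\|e\|_\Omega^2=|\Omega|^{-1}\int_\Omega e^2$. Let $M_j(e)$ be the maximum of $\|e\|_\Omega$ over slabs with $|W|\le j$, and let $M_{-1}=0$.

Write $e=\sum_{|S|\le t}e_S$ for the decomposition given by (4). Then $e_S\in V_S$ and $e_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\bar e_{S'}$, where $\bar e_{S'}$ averages $e$ over the coordinates outside $S'$. Jensen's inequality gives $\|\bar e_{S'}\|_\Omega\le M_{|W\cap S'|}(e)$, so
$$
\|e_S\|_\Omega\le2^tM_{|W\cap S|}(e). \tag{8}
$$
On a slab with $W=S$, the function $e_S$ is a polynomial of bounded degree. Hence $M_t(e)\le\|e\|_\infty\le CM_t(e)$.

Now let $e'=Te$, fix a slab with $|W|\le j\le t$, and put $v=\mathbb 1_\Omega\sum_{S\supset W}e'_S$. Then $v\in V$, and (8) gives $\|e'-v\|_\Omega\le CM_{j-1}(e')$. Since $v\in V$, we have $\langle e',v\rangle=\langle(1-c_0\mu)e,v\rangle$. The Cauchy–Schwarz inequality yields $\|v\|_\Omega\le\rho\|e\|_\Omega+\|e'-v\|_\Omega$. Therefore
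$$
M_j(Te)\le\rho M_j(e)+C_1M_{j-1}(Te).
$$
Set $\|e\|_*=\sum_{j=0}^t\vartheta^jM_j(e)$. Summing over $j$ gives $\|Te\|_*\le\rho\|e\|_*+C_1\vartheta\|Te\|_*$. Choose $\vartheta>0$ with $C_1\vartheta<1-\rho$. $\square$

Put $e_k=s_k-\Pi g$. By (5),
$$
e_{k+1}=Te_k+c_0\Pi\big(\mu(g-\Pi g)\big)+\zeta_k,
$$
where, given the past, $\zeta_k\in V$ is a centered average of $n'$ independent terms. At a fixed point $x$, the $i$th absolute moment of each term is at most $i!\,C^i(1+\|e_k\|_\infty)^im^{t(i-1)}$ for $i\ge2$.

The sup norm on $V$ is within a constant factor of the maximum over $O(m^d)$ interpolation nodes. Bernstein's inequality and a union bound show that, with probability at least $1-n_P^{-r}$, for all $k$,
$$
\|\zeta_k\|_\infty\le C(1+\|e_k\|_\infty)\,m^{-\beta}\log^2n_P.
$$
On this event, Lemma 1 gives $\|e_{k+1}\|_*\le(\rho'+o(1))\|e_k\|_*+Cm^{-\beta}\log^2n_P$. Since $\|e_0\|_*\le C$, the last iterate has error $O(m^{-\beta}\log^2n_P)$. Off this event, the clipped error is at most $2$. $\square$

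## B Proofs of the fine-tuning upper bounds

### B.1 Technical lemmas

Say that $D$ *resolves* $f$ if $f=\sum_if_i$ with $f_i\in\operatorname{span}D_i$ and $\|f_i\|_\infty\le C(i+1)^C2^{-i}$. Say that $D$ has *exponent* $\gamma'$ if $|D_i|\le C(i+1)^C2^{i/\gamma'}$.

**Lemma 2.**

(i) If $w$ maps into a fixed box in $\mathbb R^{t'}$ and $\|f\|_b\le C$, then $D(w,b)$ resolves $f\circ w$ and has exponent $b/t'$.

(ii) If $D$ resolves $f$ and $D'$ resolves $f'$, then $D\oplus D'$ resolves $f\pm f'$ and $D\otimes D'$ resolves $ff'$. If $D$ and $D'$ have exponent $\gamma'$, so do $D\oplus D'$ and $D\otimes D'$.

*Proof.* (i) Let $p_i$ be the piecewise Taylor polynomial of $f$ on the partition at level $i$, and let $p_{-1}=0$. Then $\|f-p_i\|_\infty\le C2^{-i}$. The partitions are nested, so we may take $f_i=(p_i-p_{i-1})\circ w$. Level $i$ has $O(2^{it'/b})$ cubes.

(ii) The claims for sums are immediate. For products, take $(ff')_i=\sum_{a\le i}f_af'_{i-a}$ and use $2^{-a}2^{-(i-a)}=2^{-i}$ and $2^{a/\gamma'}2^{(i-a)/\gamma'}=2^{i/\gamma'}$. $\square$

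**Lemma 3.** Let $|F|\le1$, and suppose there are $n$ target observations. All norms below are in $L_2(\mu_Q)$.

(i) Clipped least squares over a linear space $\mathcal V$ has risk at most $8\inf_{f\in\mathcal V}\|f-F\|^2+C\dim(\mathcal V)(1+\log n)/n$.

(ii) Least squares over $M$ fixed functions $F_i$ bounded by one has risk at most $3\min_i\|F_i-F\|^2+C\log(2M)/n$.

*Proof.* Part (i) is Theorem 11.3 of Györfi et al. (2002).

For (ii), the variable $(y-F_i)^2-(y-F)^2$ has mean $\|F_i-F\|^2$. Its $r$th absolute moment is at most $r!\,C^r\|F_i-F\|^2$ for $r\ge2$. By Bernstein's inequality, with probability at least $1-e^{-u}$, each of the $M$ empirical means is within $\frac12\|F_i-F\|^2+C(\log(2M)+u)/n$ of its expectation. Compare the selected index with the best one and integrate over $u$. $\square$

### B.2 Proof of Theorem 2

At a base node put $T_v=z_v$. At an upper node, let $\tilde w_v$ be $w_v$ with each $z_u$ replaced by $T_u$, and put
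$$
T_v=\sum_{|\nu|\le j}\frac{\partial^\nu h_v(\hat w_v)}{\nu!}\,(\tilde w_v-\hat w_v)^\nu. \tag{9}
$$
By induction, all the $T_v$ are bounded. The Taylor polynomial in (9) has bounded coefficients, so it is Lipschitz on bounded sets. Comparing its values at $\tilde w_v$ and $w_v$ and applying Taylor's theorem gives, pointwise,
$$
|T_v-z_v|\le C\max_{u<v}|T_u-z_u|+C\Delta^{(j+1)\wedge\alpha}.
$$
Hence $|T_L-F|\le C\Delta^{(j+1)\wedge\alpha}$.

We claim that $D[L]$ resolves $T_L$ and has exponent $\gamma_j$. For $j=0$ this is Lemma 2(i). For $j\ge1$ we use induction on $v$, with base nodes covered by Lemma 2. In (9) we have $\|\partial^\nu h_v\|_{\beta_v-j}\le C$, so $D(\hat w_v,\beta_v-j)$ resolves each coefficient. Each nonzero monomial $(\tilde w_v-\hat w_v)^\nu$ is a product of $j$ factors of the form $1$ or $T_u-\hat z_u$. Lemma 2(ii) and (6) complete the induction.

The span of the levels $i\le i_*$ therefore has dimension at most $Cn^{1/(2\gamma_j+1)}\log^Cn$. It approximates $T_L$ uniformly to within $C2^{-i_*}\log^Cn$. Lemma 3(i) finishes the proof. $\square$

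### B.3 Proof of Theorem 3

For the true set $I$, Theorem 1 gives $\mathbb E\|\hat s_I-\tilde g\|_\infty^r\lesssim(\delta\log^2n)^r$ for each fixed $r\ge1$. Condition on the source sample and apply Theorem 2 with the true $I$ and $J$ and each $j$. There are at most $(\ell+1)p^{d+q}$ candidates, so by Lemma 3(ii) selection costs $O(\log n/n)$. $\square$

## C Proofs of the computational lower bounds

### C.1 Common construction

Given a constant $k$ and a large $N$, put $m=\lfloor(N/k)^{1/t}\rfloor$ and $n=\lceil m^{\beta/\kappa}\rceil$. Then
$$
\delta\asymp m^{-\beta},\qquad n\asymp N^{\beta/(t\kappa)}.
$$
Let $d\ge d_0=kt$. Split the first $kt$ coordinates into blocks $x^{(1)},\dots,x^{(k)}$ of size $t$. Write $mx^{(j)}=a_j+u_j$ with $a_j\in\{0,\dots,m-1\}^t$ and $u_j\in[0,1)^t$. We call each pair $(j,a)$ an *entry* and identify the entries with distinct elements of $[N]$. All other coordinates are independent and uniform. The source design is uniform.

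We will construct backbones with $\|\tilde g\|_\infty\le Ccm^{-\beta}$, where $c$ is as small as we like. There are two cases.

- **Drift case, $\kappa=\kappa_2$.** Here $\omega\asymp m^{-\beta}$, and we take $g=0$. The source sample is pure noise.
- **Sampling case, $\kappa<\kappa_2$.** Here $n_P\asymp m^{2\beta+t}$, and we take $g=\tilde g$. By Chernoff's bound, with probability $1-o(1)$ every entry is hit by at most $Cm^{2\beta}$ source points. We condition on such a source design.

Let $\varphi$ be the standard normal density. We use the Hermite identities
$$
\varphi(y-z)=\varphi(y)\sum_{i\ge0}\frac{\mathrm{He}_i(y)z^i}{i!},\qquad \int|\mathrm{He}_i|\varphi\le\sqrt{i!},\qquad\int\mathrm{He}_i\,\varphi=0\quad(i\ge1). \tag{10}
$$
Every continuous variable below has an explicit density. The digits that the estimator reads can therefore be sampled in polynomial time with total variation error $o(1)$.

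### C.2 Proof of Theorem 4

Take $k$ and $\mathsf P$ from Assumption 2 with $A=\lceil\beta/(t\kappa)\rceil+1$.

**Step I: The hard instances.** Fix a sufficiently smooth piecewise polynomial $\Phi_1:\mathbb R\to[0,1]$ that is supported on $[0,1]$ and equals one on $[1/4,3/4]$. Let $\Phi$ be its $t$-fold tensor power. Put $K=\lceil2\log_2N\rceil$, $B=K+1$ and $\tau=cm^{-\beta}B^{-k}$. For integers $v_{j,a}\in\{0,\dots,K\}$ define
$$
\tilde g(x)=\tau\sum_{j=1}^kB^{j-1}v_{j,a_j}\Phi(u_j).
$$
Each summand has $\|\cdot\|_\beta$-norm at most $Cc$, so $\tilde g$ is admissible for small $c$.

For $0\le i<B^k$, let $\sigma_i=(-1)^{\mathsf P(b_1,\dots,b_k)}$, where $b_j$ is the parity of the $j$th base-$B$ digit of $i$. Put $\epsilon=c'\tau^\alpha$ and
$$
h(z,s)=\epsilon\sum_{i<B^k}\sigma_i\,\Phi_1(s/\tau-i+1/2).
$$
The summands have disjoint interiors of support, so $\|h\|_\alpha\le1$ for small $c'$.

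Let the target design be uniform on the set where every $u_j$ lies in $[1/4,3/4]^t$. Its density is at most $2^{kt}$. On this set,
$$
F(x)=\epsilon\,(-1)^{\mathsf P(\theta_{1,a_1},\dots,\theta_{k,a_k})},\qquad \theta_{j,a}=v_{j,a}\bmod2. \tag{11}
$$

**Step II: The source hides the parities.** Given $\theta$, draw the $v_{j,a}$ independently from $\mathrm{Bin}(K,1/2)$ conditioned on having parity $\theta_{j,a}$. We claim that the law of the source sample is within $o(1)$ in total variation of its law at $\theta=0$, uniformly in $\theta$. Only the sampling case needs proof.

Since $\sum_v(-1)^v\binom Kvv^i=0$ for $i<K$, the even and odd conditional laws have equal moments up to order $K-1$. Change the parity of one entry and condition on the values of all the others. The vector of source labels is then a fixed vector plus $vw+\xi$, where
$$
\|w\|_2\le C\tau B^{k-1}m^\beta\le1/K.
$$
Only its projection on $w$ depends on $v$. This projection is a Gaussian location mixture whose location $v\|w\|_2$ lies in $[0,1]$. By (10), the two mixtures differ in $L_1$ by at most $\sum_{i\ge K}(i!)^{-1/2}\le C2^{-K}$. Changing the entries one at a time costs at most $CN2^{-K}=o(1)$, which proves the claim.

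**Step III: The test.** Suppose an efficient estimator has worst-case risk at most $\epsilon^2/100$ for all large $n$. Given the challenge of Assumption 2, keep the tuples whose $j$th index is an entry of block $j$ for every $j$. Each tuple is kept with probability bounded below, so at least $2n$ remain with probability $1-o(1)$.

Convert $2n$ of them into target covariates by drawing the $u_j$ and the unused coordinates. Label the first $n$ by $\epsilon(-1)^b+\xi$, where $b$ is the challenge bit. Generate a source sample using $\theta=0$, and run the estimator. Accept if the sign of $\hat F(x)$ agrees with $(-1)^b$ on at least three quarters of the other $n$ points.

If the bits are uniform, the test accepts with probability $o(1)$. If they come from the generator, then (11) and Step II show that the simulated experiment is within $o(1)$ in total variation of a mixture of admissible instances. A wrong sign costs squared error at least $\epsilon^2$, so the expected fraction of wrong signs is at most $1/100+o(1)$. By Markov's inequality, the test accepts with probability at least $0.96-o(1)$. This contradicts Assumption 2.

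Finally, $\epsilon^2\asymp\delta^{2\alpha}(\log n)^{-2\alpha k}$. $\square$

### C.3 Proof of Theorem 5

Under a uniform target design, the reduction must also simulate labels at points where $\Phi$ lies strictly between zero and one. We do this by expanding the likelihood in characters of $\mathbb F_R$.

**Step I: The hard instances.** Choose the following constants in order:

- a positive rational $\eta'<\min\{1,\eta/(2\alpha)\}$;
- an integer $r>\beta/(\kappa\eta')$;
- an odd prime $R>\beta/\kappa$;
- an integer $A>r+\beta/\kappa$.

Take $k_0\ge A$ from Assumption 3, and put $k=2k_0$ and $\varrho=m^{-\eta'}$.

Now let $\Phi$ be a bump on $[0,1]^t$, with values in $[0,1]$, that equals one outside a boundary layer of width $\varrho$ and has $\|\Phi\|_\beta\le C\varrho^{-\beta}$. For $\theta_{j,a}\in\{0,\dots,R-1\}$ put
$$
\tilde g(x)=\tau\sum_{j=1}^k\theta_{j,a_j}\Phi(u_j),\qquad h(z,s)=\epsilon\cos\frac{2\pi s}{R\tau},
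$$
where $\tau=c(\varrho/m)^\beta$ and $\epsilon=c'\tau^\alpha$. These functions are admissible for small $c$ and $c'$. Then $F=\epsilon\cos\Theta$, with $\Theta=\frac{2\pi}R\sum_j\theta_{j,a_j}\Phi(u_j)$.

Our choices give $n\varrho^r\to0$, $n\epsilon^R\to0$ and $\delta^{2\alpha+\eta}=o(\epsilon^2)$. Suppose, for a contradiction, that an efficient estimator has worst-case risk $o(\epsilon^2)$.

**Step II: Simulating the source.** In the drift case, call every entry *hidden*.

In the sampling case, the reduction draws its own uniform array $\theta'$. It generates each source label as a sum of $k$ parts $\tau\theta'_{j,a_j}\Phi(u_j)+N(0,1/k)$, with independent noises. The parts involving entry $(j,a)$ have a sufficient statistic $Z\sim N(\lambda\theta'_{j,a},1)$, where $\lambda\le C\tau m^\beta\le C\varrho$. These statistics are independent across entries.

Let $f_v$ be the density of $N(\lambda v,1)$, and let $f_*=\min_{0\le v<R}f_v$. Then $\int f_*\ge1-C\varrho$. Independently for each entry, mark it hidden with probability $f_*(Z)/f_{\theta'_{j,a}}(Z)$, and *exposed* otherwise.

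The joint density of $Z$ and the mark "hidden" is $f_*$, whatever the value of the entry. Hence, given the source sample, the marks and the exposed values, the hidden values are independent and uniform. We may therefore define $\theta$ to equal $\theta'$ on exposed entries and the challenge secret on hidden entries. The pair consisting of $\theta$ and the source sample then has the correct joint law.

With probability $1-o(1)$, at most a fraction $C\varrho$ of the entries in each block are exposed. We condition on this event.

**Step III: Equations with prescribed coefficients.** Write $\chi(b)=e^{2\pi\mathrm ib/R}$. Fix $H\subset[k]$ and a vector $\mathbf c\in\mathbb F_R^H$ with $k-r'$ nonzero entries, where $0\le r'\le r$. We show how to produce independent uniform hidden entries $(j,a_j)$, for $j\in H$, and a label $b$ such that
$$
\mathbb E[\chi(b)\mid a,\theta]=\tfrac14\,\chi\Big(\sum_{j\in H}\mathbf c_j\theta_{j,a_j}\Big). \tag{12}
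$$
Write $\mathbf c=\mathbf c'+\mathbf c''$, where each summand has $k_0$ nonzero entries and their supports overlap in $r'$ blocks. On the overlap use $\mathbf c_j=2\mathbf c_j+(-\mathbf c_j)$; both terms are nonzero because $R$ is odd.

Scan unused challenge equations until one has coefficients $\mathbf c'$ on hidden entries of the corresponding blocks. Continue until one has coefficients $\mathbf c''$ on hidden entries and uses the same entries on the overlap. Add the two labels, and draw the remaining $a_j$ uniformly among the hidden entries.

Each noise term satisfies $\mathbb E\chi(e)=1/2$, which gives (12). One call uses $O(N^r)$ equations in expectation. Since $nN^r=o(N^A)$, the challenge suffices for $2n$ calls with probability $1-o(1)$.

**Step IV: Simulating the target.** Call block $j$ of a covariate *clean* if $(j,a_j)$ is hidden and $\Phi(u_j)=1$. The blocks fail to be clean independently, each with probability $O(\varrho)$. Since $n\varrho^r\to0$, we may assume that every training covariate has at least $k-r$ clean blocks.

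To generate one observation, first draw its *status*. This consists of the $u_j$, the set $H$ of blocks whose entry is hidden, and the $a_j$ for $j\notin H$. Given the status, the remaining $a_j$ should be independent uniform hidden entries.

Truncate the expansion (10) of $\varphi(y-\epsilon\cos\Theta)$ to the terms $i<R$. The $L_1$ error is $O(\epsilon^R)$. Each remaining power of $\cos\Theta$ is a linear combination of the functions $e^{\mathrm i\nu\Theta}$ with $|\nu|<R$. For $\nu\ne0$, such a function is a product over the blocks:

- A clean block contributes $\chi(\nu\theta_{j,a_j})$, with $\nu\not\equiv0\pmod R$.
- A block outside $H$ contributes a known number.
- Any other block contributes a known unimodular function of $\theta_{j,a_j}$, which we expand in characters.

The truncated density therefore equals
$$
\varphi(y)\Big[\Lambda_0(y)+\sum_{\mathbf c\in\mathcal C}\Lambda_{\mathbf c}(y)\,\chi\Big(\sum_{j\in H}\mathbf c_j\theta_{j,a_j}\Big)\Big], \tag{13}
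$$
where $\mathcal C$ consists of the vectors in $\mathbb F_R^H$ with at least $k-r$ nonzero entries. The function $\Lambda_0$ is real. Both $\Lambda_0-1$ and the $\Lambda_{\mathbf c}$ are combinations of $\mathrm{He}_1,\dots,\mathrm{He}_{R-1}$ with coefficients of size $O(\epsilon)$, computable from the status.

Draw $\mathbf c$ uniformly from $\mathcal C$, obtain $(a,b)$ from Step III, and consider the signed density
$$
\varphi(y)\big[\Lambda_0(y)+4|\mathcal C|\operatorname{Re}\{\Lambda_{\mathbf c}(y)\chi(b)\}\big]. \tag{14}
$$
It integrates to one by (10). For large $n$ it is nonnegative on $|y|\le\log n$, so its negative part has mass $o(1/n)$. Draw $y$ from its normalized positive part.

Given the status, the law of $a$ does not depend on $\mathbf c$. By (12), averaging (14) over $\mathbf c$ and $b$ with the covariate fixed gives exactly (13). Thus, given $\theta$, the $n$ simulated observations are within $O(n\epsilon^R)+o(1)=o(1)$ in total variation of a genuine target sample.

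**Step V: The test.** Run the estimator with its random coins fixed, and let $G$ be $\hat F/\epsilon$ after clipping. Use Step III with $H=[k]$ and $\mathbf c=(1,\dots,1)$ to generate $n$ further covariates with all blocks clean, together with labels $b$. Accept if the average of $G(x)\operatorname{Re}\chi(b)$ exceeds $1/16$.

If the challenge labels are uniform, this average tends to zero in probability.

Otherwise, by (12), its conditional mean is $\frac14\mathbb E[G\cos\Theta\mid\text{all blocks clean}]$. The conditioning event has probability $1-o(1)$, so the risk bound makes the conditional $L_2$ norm of $G-\cos\Theta$ tend to zero in probability. Moreover,
$$
\mathbb E[\cos^2\Theta\mid\text{all blocks clean}]=\tfrac12+\tfrac12\operatorname{Re}\prod_{j=1}^k\ \operatorname*{avg}_{a:\,(j,a)\text{ hidden}}\chi(2\theta_{j,a})=\tfrac12+o_{\mathbb P}(1),
$$
because $R$ is odd and the hidden values are uniform. The average therefore tends to $1/8$ in probability. This contradicts Assumption 3. $\square$

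## D Proof of Proposition 1

**Upper bound.** The link is Lipschitz in its last argument. The standard entropy bound for Hölder balls therefore gives a sup-norm $\varepsilon$-net of the target class with log-cardinality $O(\varepsilon^{-1/\gamma^P}+\varepsilon^{-1/\gamma}+\log p)$. By Lemma 3(ii), least squares over a suitable net has risk $O(\psi_{\gamma^P}(n)+\psi_\gamma(n))$. Fit it on half of the target sample and add it to the candidates of Section 3.3. Together with the term $j=0$ in (7), this gives the upper bound.

**Lower bound.** Take both designs uniform. With $g=\tilde g=x_{q+1}$ and $J=[q]$, the source carries no information about $h$. The minimax risk over an $\alpha$-Hölder ball in $q+1$ variables is of order $\psi_\gamma(n_Q)$ (Stone, 1982).

For the other term, let $h(z,s)=s$ and choose $m$ with $m^{-2\beta}\asymp\delta^2\wedge\psi_{\gamma^P}(n_Q)$. With the bump of Section C.2, put $\tilde g_\sigma(x)=cm^{-\beta}\sigma_{a_1}\Phi(u_1)$. Draw $\sigma$ uniformly from a Varshamov–Gilbert subset of $\{0,1\}^{m^t}$. Its log-cardinality is at least $c_1m^t$, and the corresponding functions are at squared distance $\gtrsim c^2m^{-2\beta}$ from one another.

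If $\omega\ge\delta/2$, take $g=0$. Otherwise take $g=\tilde g_\sigma$, and note that then $n_P\lesssim m^{2\beta+t}$. In both cases $n_Q\lesssim m^{2\beta+t}$. The mutual information between $\sigma$ and the two samples is therefore at most $Cc^2m^t$. For small $c$, Fano's inequality gives risk $\gtrsim m^{-2\beta}$.

**Frozen estimators.** Repeat this construction with $m^{-\beta}\asymp\delta$. The source sample still carries at most $Cc^2m^t$ units of information about $\sigma$. Replace $\hat h$ by its nearest point in a sup-norm $(\delta/\log n)$-net of its Hölder ball. The resulting estimator is determined by the source sample, the net index and $\hat J$. The last two have entropy
$$
O\big((\log n/\delta)^{1/\gamma}+\log p\big)=o(\delta^{-1/\gamma^P})=o(m^t).
$$
Fano's inequality gives risk $\gtrsim\delta^2$ for the modified estimator. The modification moves the estimator by only $o(\delta)$ in sup norm, so the same bound holds for the original. $\square$
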